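# Prying Pedestrian Surveillance-Evasion: The Exact Value and the Price of Limited Agility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prying pedestrian game of Braun, Molloy and Shames, a pursuer that can change direction instantaneously tries to stay within a given range of a faster, turn-limited evader. The value of this game bounds the surveillance time of every less agile pursuer with the same speed. We determine, for almost every initial state, whether this bound can be attained.

We first compute and verify the value for all ranges and all speed ratios below one. It agrees with the published solution except on a lens ahead of the evader, which exists exactly when the speed ratio exceeds $1/2$. In the lens, the published universal line must be replaced by a focal line. The published escape times are too long by a factor whose supremum over all parameters is exactly two.

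We then consider deterministic pursuers with a reaction delay $\delta$, or with a finite turn rate $\Omega$ and a free initial heading. From almost every state outside the lens, a sufficiently small $\delta$ or sufficiently large $\Omega$ costs nothing. From every state of the lens strictly within range, the loss has exact order $\delta$ as $\delta\to0$, and $1/\Omega$ as $\Omega\to\infty$.

## 1 Introduction

Agile pursuers, which can change direction instantaneously, are a convenient model of vehicles such as quadrotors. They also provide a benchmark, because no vehicle with the same speed can do better. Braun, Molloy and Shames [1] give this property as one motivation for their *prying pedestrian* game, in which an agile pursuer keeps a faster Dubins evader within range for as long as possible. We ask whether a pursuer that needs time to turn or to react can reach the benchmark.

Surveillance-evasion games go back to Dobbie [5] and to Lewin and Breakwell [6], whose pursuer is turn-limited and whose evader is agile. The game in [1] exchanges these capabilities. Its solution is assembled from three families of trajectories, (A), (B) and (C), obtained from necessary conditions. Family (C) was found numerically to occur when the ratio $\mu$ of the pursuer's speed to the evader's exceeds $1/2$. It leads to a universal line ahead of the evader, along which the evader drives straight and overtakes the pursuer.

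More recently, [2] gave a geometric explanation of the ratio $1/2$ and partial results for two pursuers, and [3] studied sampled feedback laws numerically. Both works build on the solution in [1]. Rubio and Ruiz [4] solved the two-pursuer game against an agile evader. To our knowledge, the literature contains neither a verification of the value in [1] nor a characterization of when less agile pursuers attain it.

Our contribution has three parts.

1. We give the value and optimal feedback laws for all $\mu\in(0,1)$, all ranges and all initial states (Theorem 1). This confirms families (A) and (B).
2. We show that family (C) is not optimal. In the lens that it occupies, the evader should keep turning until it has passed the pursuer. The published escape times can be improved by a factor arbitrarily close to two, and by no more (Corollary 1).
3. Up to a null set, the lens is exactly the set of states from which every reaction delay and every finite turn rate cause a loss. We find the order of both losses, for deterministic pursuers with a free initial heading (Theorems 2 and 3).

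Thus a finite turn rate, depending on the initial state, attains the benchmark almost everywhere if and only if $\mu\le1/2$.

Several of the tools are classical. Focal lines appear in Merz's solution of the homicidal chauffeur game [7]. Our affine upper bounds are in the spirit of the convex theory of linear games of Pontryagin and Bernhard (see [8]). We interpret discontinuous feedback through sampling, following Krasovskii and Subbotin [9]. Reducing a delayed game to an undelayed one is also a known device (see [10]).

Section 2 states the games, and Section 3 solves the game with an agile pursuer. Section 4 treats limited agility, and Section 5 concludes. Two auxiliary proofs are in the Appendix.

*Notation:* We write $|\cdot|$ for the Euclidean norm and $n(\phi)=[\sin\phi,\cos\phi]^\top$. A dot denotes a time derivative, and a prime denotes the derivative of a function of one other variable.

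## 2 Problem Formulation

### 2.1 Evader-Centric Coordinate System

The evader has speed $v_e$ and maximum turn rate $\omega_e$, and the pursuer has maximum speed $v_p$. We measure time in units of $1/\omega_e$ and length in units of $v_e/\omega_e$, and assume $\mu=v_p/v_e\in(0,1)$.

As in [1], let $\xi=[x,y]^\top$ be the pursuer's position in a frame attached to the evader, whose heading is the positive $y$-axis. Then

$$\dot\xi=f(\xi,u,w)=\begin{bmatrix}-yu\\ xu-1\end{bmatrix}+w,\qquad |u|\le1,\quad |w|\le\mu. \tag{1}$$

Here $u$ is the evader's turn rate and $w$ is the pursuer's inertial velocity expressed in this frame. Changing the signs of $x$, $u$ and $w_1$ leaves (1) invariant.

For a range $\rho>0$, the game set and the escape time are

$$\mathcal S=\{\xi:|\xi|\le\rho\},\qquad T=\inf\{t\ge0:|\xi(t)|>\rho\}.$$

The closed usable part is $\mathcal U=\{|\xi|=\rho,\ y\le-\mu\rho\}$. We write $\mathcal S'$ for $\mathcal S$ without the two endpoints of $\mathcal U$.

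### 2.2 Games of Degree

A pursuer strategy assigns a pursuer path to each measurable input $u$. It is deterministic and nonanticipative: the path on $[0,t]$ depends only on the restriction of $u$ to $[0,t]$.

**Problem 1 (Games of Degree).** For $\xi_0\in\mathcal S$, find the supremum of $\inf_uT$ over each of the following classes of strategies.

- *Agile pursuer*, with value $W(\xi_0)$. All strategies are allowed.
- *Reaction delay $\delta>0$*, with value $W_\delta(\xi_0)$. The inertial path on $[0,t+\delta]$ depends only on $u$ on $[0,t]$.
- *Turn rate $\Omega>0$*, with value $W^\Omega(\xi_0)$. The inertial velocity is $\mu\Omega$-Lipschitz. The pursuer chooses its initial velocity, independently of $u$.

Clearly $W_\delta\le W$ and $W^\Omega\le W$.

**Remark 1.** Our pursuer strategies all have speed exactly $\mu$, and our evader strategies work against all speeds up to $\mu$. The results therefore also hold under the constant-speed convention of [1]. Under that convention the third pursuer is a Dubins car, and otherwise it is a vehicle with bounded acceleration. Our evader strategies hold $u$ constant between finitely many decision times, so they can be played against any pursuer strategy.

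## 3 Game of Degree Solution

We define a candidate value $V$, describe its trajectories, and then prove that $W=V$.

### 3.1 Preparatory Results and Definitions

Let $\alpha=\arccos\mu$ and $T_0=\rho/(1-\mu)$. Let $\bar q=\arccos\frac1{2\mu}$ if $\mu>\frac12$, and $\bar q=0$ otherwise. Put

$$c(q)=\mu q-\sin q+\mu\sin q\cos q,\qquad F(q)=\int_0^q\frac{\mu\cos z}{1-\mu\cos z}\,\mathrm dz.$$

Since $c'(q)=\cos q\,(2\mu\cos q-1)$, the function $c$ is strictly increasing on $[0,\bar q]$. Set $\underline a=-\rho-\sin\alpha+\mu\alpha$ and $\bar a=c(\bar q)$.

The following table defines continuous functions $q$, $G$ and $\lambda$ of $a\in[\underline a,\bar a]$. Its last column is used in Section 3.2.

| Row | $a$ | $q(a)$ | $G(a)$ | $\lambda(a)$ | Endpoint |
|---|---|---|---|---|---|
| (A) | $-\rho-\sin q+\mu q$ | $q\in[0,\alpha]$ | $-q$ | $\cos q-\mu$ | $-\rho\,n(q)$ |
| (B) | $a\in[-\rho,0]$ | $0$ | $\frac{\rho+a}{1-\mu}$ | $1-\mu$ | $[0,a]^\top$ |
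| (F) | $c(q)$ | $q\in[0,\bar q]$ | $T_0+F(q)-q$ | $\cos q\,(1-\mu\cos q)$ | $[0,\mu\sin q]^\top$ |

For $a>\underline a$, differentiation gives $G'=1/\lambda$ and

$$\lambda\lambda'=\sin q\ \text{ in (A)},\qquad \lambda\lambda'=0\ \text{ in (B)},\qquad \lambda\lambda'=\sin q\,(1-\mu\cos q)\ \text{ in (F)}. \tag{2}$$

For $a>\bar a$, keep $q$ and $\lambda$ constant and extend $G$ by $G'=1/\lambda$. Then $G$ is increasing and concave.

For $\phi\in[0,\pi]$ define

$$A(\xi,\phi)=y\cos\phi-(1+|x|)\sin\phi+\mu\phi,\qquad m(\xi,\phi)=y\sin\phi+(1+|x|)\cos\phi.$$

For $\phi\le\bar q$ we have

$$A(\xi,\phi)-c(\phi)=\cos\phi\,\big(y-\mu\sin\phi-|x|\tan\phi\big). \tag{3}$$

Let $\phi_0(\xi)=0$ if $y\le0$. Otherwise, let $\phi_0(\xi)$ be the largest $\phi\in[0,\bar q]$ for which (3) is nonnegative. The candidate value is

$$V(\xi)=\min_{\phi_0(\xi)\le\phi\le\pi}\Big\{\phi+G\big(A(\xi,\phi)\big)\Big\}. \tag{4}$$

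On $\mathcal S$ we have

$$A(\xi,\phi)\ge-|\xi|-\sin\phi+\mu\phi\ge\underline a+\rho-|\xi|, \tag{5}$$

and $A>\underline a$ on $\mathcal S'$. Hence $V$ is well defined and continuous. By (5) and row (A), $V\ge0$, with equality exactly on $\mathcal U$.

We write $V_r$ for (4) with $\rho$ replaced by $r$. Only $G$ depends on the range, and $\partial_\rho G(a)=1/\lambda(\min\{a,0\})$. By continuity, $V_r\to V$ on $\mathcal S$ as $r\downarrow\rho$. By (5), for $r$ near $\rho$,

$$|V_r-V|=O(|r-\rho|)\quad\text{uniformly on compact subsets of }\{|\xi|<\rho\}. \tag{6}$$

### 3.2 Candidate Optimal Trajectories

For $a>\underline a$ and $q(a)\le\phi\le\pi$, define $\zeta_a=[X_a,Y_a]^\top$ by

$$\begin{aligned}X_a(\phi)&=1-(\mu\phi-a)\sin\phi-(\mu+\lambda(a))\cos\phi,\\ Y_a(\phi)&=(\mu+\lambda(a))\sin\phi-(\mu\phi-a)\cos\phi.\end{aligned}$$

For $x\le0$,

$$\xi=\zeta_a(\phi)\iff A(\xi,\phi)=a\ \text{ and }\ m(\xi,\phi)=\mu+\lambda(a). \tag{7}$$

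Moreover,

$$X_a'=Y_a-\mu\sin\phi,\qquad Y_a'=1-X_a-\mu\cos\phi. \tag{8}$$

Thus $\zeta_a$ solves (1) with $u=1$, $w=\mu n(\phi)$ and $\dot\phi=-1$. The evader turns at full rate while the pursuer keeps a constant inertial heading. For $a\le\bar a$, this motion ends at the point $\zeta_a(q(a))$ listed in the table.

**Lemma 1 (Shape of the Trajectories).** Let $\underline a<a\le\bar a$ and $q=q(a)<\phi\le\pi$, and suppose that $X_a(\phi)\le0$.

(i) We have $a<\bar a$, and $X_a<0$ on $(q,\phi)$.

(ii) If $X_a(\phi)=0$, then $Y_a(\phi)>\mu\sin(\min\{\phi,\pi/2\})$.

(iii) If $\zeta_a(\phi)\in\mathcal S$, then $\zeta_a([q,\phi])\subset\mathcal S$. If $|\zeta_a(\phi)|=\rho$, then also $Y_a(\phi)>\mu\,\zeta_a(\phi)^\top n(\phi)$.

*Proof:* We have $X_a'(z)=\lambda\sin z-(\mu z-a)\cos z$. This is positive on $[\pi/2,\pi]$, because $\mu q\ge a$ in each row. On $[q,\pi/2)$ it has the sign of the strictly convex function
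$$k(z)=\lambda\tan z-\mu z+a.$$
In the three rows, $k(q)$ equals $-\rho-\mu\tan q$, $a$ and $0$, so $k(q)\le0$. Hence there is $z_1\in[q,\pi/2)$ with $X_a'<0$ on $(q,z_1)$ and $X_a'>0$ on $(z_1,\pi]$. Since $X_a(q)\le0$, we obtain $X_a<0$ on $(q,\phi)$.

If $a=\bar a$, then $X_a(q)=k(q)=0$ and $k'(q)=(1-2\mu\cos\bar q)/\cos\bar q\ge0$. This would give $X_a(\phi)>0$, so (i) holds.

By (8), $Y_a$ increases on $[q,\phi]$. If $X_a(\phi)=0$, then $\phi>z_1$, so $X_a'>0$ at $\min\{\phi,\pi/2\}$. The first equation in (8) now gives (ii).

For (iii), the endpoint $\zeta_a(q)$ lies in $\mathcal S$. This is immediate in rows (A) and (B), and follows from the monotonicity of $Y_a$ in row (F). On $[q,\phi]$,
$$\tfrac12(|\zeta_a|^2)'=Y_a-\mu\zeta_a^\top n,\qquad \tfrac12(|\zeta_a|^2)''=1-2\mu\cos z+\mu^2-X_a>0.$$
Both assertions follow from strict convexity. ∎

The next lemma, proved in the Appendix, shows that these curves cover the left half of $\mathcal S'$ exactly once.

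**Lemma 2 (Unique Representation).** Let $\xi\in\mathcal S'$ with $x\le0$. Exactly one pair $(a,\phi)$ satisfies $\underline a<a\le\bar a$, $q(a)\le\phi\le\pi$ and $\zeta_a(\phi)=\xi$. Its component $\phi$ is less than $\pi$ and is the unique minimizer in (4).

Denote this pair by $(a(\xi),\phi(\xi))$, and extend both functions evenly in $x$. They are continuous on $\mathcal S'$, since the minimizer is unique, and $V=\phi+G(a)$. We define the *lens* as

$$\mathcal L=\{\xi\in\mathcal S':a(\xi)>0\}.$$

It is nonempty exactly when $\mu>1/2$. Its boundary in $\mathcal S'$ lies on $\zeta_0$ and the mirror image of $\zeta_0$. The curves of row (F) do not depend on the range. Hence, at points within both ranges $r$ and $\rho$, membership of the lens is the same for both, and

$$V_r=V+\frac{r-\rho}{1-\mu}\quad\text{on }\mathcal L. \tag{9}$$

### 3.3 Verification of the Value

**Lemma 3 (Affine Upper Bounds).** For $\underline a<a\le\bar a$, $q(a)\le\phi\le\pi$ and every $\xi\in\mathcal S$,

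$$V(\xi)\le L_{a,\phi}(\xi):=\phi+G(a)+\frac{\xi^\top n(\phi)-\sin\phi+\mu\phi-a}{\lambda(a)}.$$

*Proof:* Since $x\sin\phi\ge-|x|\sin\phi$,
$$L_{a,\phi}(\xi)\ge\phi+G(a)+G'(a)\big(A(\xi,\phi)-a\big).$$
If $\phi\ge\phi_0(\xi)$, the concavity of $G$ proves the claim.

Otherwise, (3) and $q(a)\le\phi$ give $A(\xi,\phi)\ge c(\phi)\ge a$. By concavity, replacing $a$ by $c(\phi)$ does not increase the right-hand side. So $L_{a,\phi}(\xi)\ge N(\phi)$, where
$$N(z)=T_0+F(z)+\frac{y-\mu\sin z-|x|\tan z}{1-\mu\cos z}.$$
On $[0,\phi_0]$,
$$N'(z)=-\frac{|x|\sec^2z}{1-\mu\cos z}-\frac{\mu\sin z\,(y-\mu\sin z-|x|\tan z)}{(1-\mu\cos z)^2}\le0.$$
Using concavity again, $N(\phi)\ge N(\phi_0)\ge\phi_0+G(A(\xi,\phi_0))\ge V(\xi)$. ∎

Let $s(\xi)=1$ for $x\le0$ and $s(\xi)=-1$ for $x>0$. Define

$$u^*(\xi)=s,\qquad w^*(\xi)=\mu\,n(s\phi),\qquad \mathbf p(\xi)=\frac{n(s\phi)}{\lambda(a)}, \tag{10}$$

where $s$, $\phi$ and $a$ are evaluated at $\xi$. At the endpoints of $\mathcal U$, use $\phi=\alpha$ in $w^*$.

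Lemmas 2 and 3 and symmetry give

$$V(\hat\xi)\le V(\xi)+\mathbf p(\xi)^\top(\hat\xi-\xi),\qquad \xi\in\mathcal S',\ \hat\xi\in\mathcal S. \tag{11}$$

Consequently $V$ is locally Lipschitz on $\mathcal S'$, and its gradient is $\mathbf p$ at interior points with $x\ne0$. Along any Lipschitz path in $\mathcal S'$, we have $\frac{\mathrm d}{\mathrm dt}V=\mathbf p^\top\dot\xi$ almost everywhere. To see this, apply (11) forward and backward in time.

We need three further relations. First, (7) gives

$$\mathbf p^\top f(\xi,u,w)=-1+\frac{(1-su)\sigma-\big(\mu-w^\top n(s\phi)\big)}{\lambda}, \tag{12}$$

where $\sigma=\mu+\lambda-\cos\phi\ge\cos q-\cos\phi\ge0$. Second, on the axis $x=0$,

$$\lambda-\cos\phi\,(1-\mu\cos\phi)=\sin\phi\,(y-\mu\sin\phi)\ge0. \tag{13}$$

The inequality follows from Lemma 1(ii) if $\phi>q$, and from the table if $\phi=q$. Third,

$$\xi^\top f(\xi,u,w^*(\xi))=\xi^\top w^*(\xi)-y<0\qquad\text{if }|\xi|=\rho\text{ and }V(\xi)>0. \tag{14}$$

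This is Lemma 1(iii) if $\phi>q$. If $\phi=q$, the table forces $\xi=[0,\rho]^\top$, where it is immediate.

**Theorem 1 (Value of the Game).** For all $\mu\in(0,1)$, $\rho>0$ and $\xi_0\in\mathcal S$, we have $W(\xi_0)=V(\xi_0)$. More precisely, let $\varepsilon>0$, and implement (10) by sample-and-hold with a sufficiently small period $\Delta$. Then $u^*$ guarantees $T\le V(\xi_0)+\varepsilon$, and $w^*$ guarantees $T\ge V(\xi_0)-\varepsilon$, against every measurable input of the opponent.

*Proof: Evader.* Fix $R>\rho$. By (5), the vectors $\mathbf p$ belonging to $V_R$ are bounded on $\mathcal S$. By (12), $\mathbf p^\top f(\xi,u^*(\xi),w)\le-1$ for all $w$. Applying (11) at each sampling time gives

$$V_R(\xi(t))\le V_R(\xi_0)-(1-C\Delta)t \tag{15}$$

as long as the state stays in $\mathcal S$, with $C$ independent of $\Delta$ and of the pursuer's input. Since $V_R\ge0$, the claim follows by letting $\Delta\to0$ and then $R\downarrow\rho$.

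*Pursuer.* Suppose the claim fails. Then there are periods $\Delta_k\to0$ and inputs $u_k$ whose escape times satisfy $T_k\to T_\infty<V(\xi_0)$. Along a subsequence, the paths converge uniformly to a Lipschitz path $\xi:[0,T_\infty]\to\mathcal S$, and $u_k$ converges weakly to an admissible $u$.

Consider the initial interval on which $V(\xi(t))>0$. Where $x\ne0$, the law $w^*$ is continuous, so $\dot\xi=f(\xi,u,w^*(\xi))$. Equation (12) then gives $\dot V\ge-1$.

At almost every time with $x=0$, we have $\dot x=0$. The second component of $w^*$ is continuous across the axis, so also $\dot y=-1+\mu\cos\phi$. Equation (13) again gives $\dot V\ge-1$.

It follows that $V(\xi(T_\infty))\ge V(\xi_0)-T_\infty>0$, while $|\xi(T_\infty)|=\rho$. The function $\xi^\top w^*(\xi)-y$ is continuous. By (14), for large $k$ the distance in the $k$th play strictly decreases just after $T_k$. This contradicts the definition of $T_k$. ∎

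**Remark 2.** The law $u^*$ uses only the side on which the pursuer lies. Bearing measurements therefore suffice for the evader at every speed ratio, in contrast to [1, Remark 10].

### 3.4 The Focal Line and the Factor Two

Rows (A) and (B) reproduce the trajectories of [1, Theorems 1 and 2]. Those trajectories therefore give the value outside $\mathcal L$, and everywhere when $\mu\le1/2$.

Row (F) is different. Its curves satisfy $m=\mu+\lambda>1$ in $\mathcal L$, whereas those of family (C) in [1] satisfy $m=1$. They merge tangentially with the segment

$$x=0,\qquad 0<y\le\bar y:=\mu\sin\bar q=\sqrt{\mu^2-\tfrac14}.$$

This segment is a focal line. On it the evader turns at full rate in either direction. The pursuer needs lateral speed $y$ to stay directly ahead, which leaves it the forward speed $\sqrt{\mu^2-y^2}$.

In [1, Remarks 8 and 10], both players instead move straight from $[0,y]^\top$ when $0<y<y_0^\#$. That play lasts $(\rho+y)/(1-\mu)$. The number $y_0^\#$ is determined by a double root $\tau$ of $(y_0-\mu\tau)\sin\tau+1-\cos\tau=0$, so
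$$y_0^\#=\max_{0\le\tau<\pi}\big(\mu\tau-\tan\tfrac\tau2\big).$$

**Corollary 1 (Sharp Improvement Factor).** Let $\mu>1/2$. For $0<y\le\min\{\rho,\bar y\}$,

$$V(0,y)=\frac{\rho}{1-\mu}+\int_0^y\frac{\mathrm dz}{1-\sqrt{\mu^2-z^2}}<\frac{\rho+y}{1-\mu}. \tag{16}$$

Every play of [1] from $\xi_0\in\mathcal L$ lasts less than $2V(\xi_0)$. No constant smaller than two has this property for all $\mu$, $\rho$ and $\xi_0$.

*Proof:* The table gives $V(0,\mu\sin q)=T_0+F(q)$, which is (16) after a change of variable.

The plays of [1] satisfy $xu\le0$, and hence $\dot y\le\mu-1$. They therefore last at most $2T_0$, whereas $V>T_0$ on $\mathcal L$.

For sharpness, take $y=\rho=1/2$ and let $\mu\uparrow1$. Eventually $y<\bar y$ and $y<\mu\pi/2-1\le y_0^\#$. Since $\sqrt{\mu^2-z^2}\le\mu-z^2/2$, the integral in (16) is at most $\pi/\sqrt{2(1-\mu)}=o(T_0)$. The straight play lasts $2T_0$, so the ratio tends to two. ∎

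## 4 Pursuers with Limited Agility

We now compare $W_\delta$ and $W^\Omega$ with $V$. Define

$$\mathcal R=\{\xi:|\xi|<\rho,\ a(\xi)<0\}\setminus\{x=0,\ y\ge0\}.$$

The sets $\mathcal R$ and $\mathcal L$ cover $\mathcal S$ except for a subset of finitely many smooth curves. If $\mu\le1/2$, Lemma 1(i) shows that $\mathcal R$ is the whole open disc without the ray $\{x=0,\ y\ge0\}$.

### 4.1 Reaction Delay

**Theorem 2 (Value with a Reaction Delay).** If $|\xi_0|\le\rho-2\delta$, then

$$W_\delta(\xi_0)=\max_{|\eta|\le\mu\delta}V_{\rho-\mu\delta}(\xi_0+\eta). \tag{17}$$

For fixed $\xi_0$ with $|\xi_0|<\rho$ and all sufficiently small $\delta>0$, the following hold.

(i) If $\xi_0\in\mathcal R$, then $W_\delta(\xi_0)=V(\xi_0)$.

(ii) If $\xi_0\in\mathcal L$, then
$$0<\mu\delta\left(\frac1{1-\mu}-\frac1{\lambda(a(\xi_0))}\right)\le V(\xi_0)-W_\delta(\xi_0)\le\frac{\mu\delta}{1-\mu}.$$
If also $x_0\ne0$, the lower bound is exact up to $o(\delta)$.

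*Proof:* Put $r=\rho-\mu\delta$. Let a *virtual pursuer* occupy at time $t$ the inertial position that the real pursuer occupies at time $t+\delta$. It is an agile, nonanticipative pursuer starting from some $\tilde\xi_0=\xi_0+\eta$ with $|\eta|\le\mu\delta$. Conversely, every such virtual pursuer arises from a delayed strategy. The two pursuers are never more than $\mu\delta$ apart, so Theorem 1 gives "$\ge$" in (17).

For the reverse inequality, fix a delayed strategy and take $\hat r>r$. An agile pursuer that copies the evader's heading lets the distance grow at rate at most $1-\mu$. Hence
$$V_{\hat r}(\tilde\xi_0)\ge\frac{r-|\tilde\xi_0|}{1-\mu}\ge2\delta.$$

Suppose first that $a(\tilde\xi_0)\le0$. On the optimal trajectory for range $\hat r$, the pursuer moves in a straight line and finally points at the evader. So a fixed turn-then-straight input takes the evader, in time $\tau=V_{\hat r}(\tilde\xi_0)$, to distance $\hat r+\mu\tau$ from the virtual starting point. At time $\tau$, the real pursuer is within $\mu(\tau-\delta)$ of that starting point. The separation is at least $\hat r+\mu\delta>\rho$, so $T\le V_{\hat r}(\tilde\xi_0)$.

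Suppose next that $a(\tilde\xi_0)>0$, and fix $R>\rho+\mu\delta$. The evader uses the sampled law $u^*$ against the virtual state $\tilde\xi$. It stops at the first time $t_1$ at which $a(\tilde\xi)=0$ or the real game ends. Until then $|\tilde\xi|\le\rho+\mu\delta$, so the derivation of (15) applies to $V_R(\tilde\xi)$. With $\phi_1=\phi(\tilde\xi(t_1))$ and (9), it gives
$$t_1+\tau\le V_{\hat r}(\tilde\xi_0)+O(\Delta),\qquad \tau:=\phi_1+\frac{\hat r}{1-\mu}\ge\delta.$$
If the game has not ended, $\tilde\xi(t_1)$ is $\zeta_0(\phi_1)$ or its mirror image. The evader then turns for time $\phi_1$ and goes straight, and the preceding distance estimate gives $T\le t_1+\tau$. Letting $\Delta\to0$ and $\hat r\downarrow r$ proves (17).

For (i), assume $x_0\le0$, write $\xi_0=\zeta_a(\phi)$, and take $\eta=\mu\delta\,n(\phi)$. For small $\delta$ we have $a+\mu\delta<0$ and $x_0+\mu\delta\sin\phi\le0$, since $\phi=0$ on the negative axis. The shift increases $A$ by $\mu\delta$ and leaves $m$ unchanged. Rows (A) and (B) depend only on $a+\rho$, so Lemma 2 gives $V_r(\xi_0+\eta)=V(\xi_0)$.

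For (ii), equations (9) and (17) give
$$W_\delta(\xi_0)=\max_{|\eta|\le\mu\delta}V(\xi_0+\eta)-\frac{\mu\delta}{1-\mu}.$$
The bounds follow from (11) and from the choice $\eta=0$, because $|\mathbf p|=1/\lambda<1/(1-\mu)$ in $\mathcal L$. The last assertion follows from the differentiability of $V$ off the axis. ∎

### 4.2 Finite Turn Rate

The following estimate is a simple equal-speed case of the surveillance problem of [5, 6]. It is proved in the Appendix.

**Lemma 4 (Tracking).** Let a Dubins car with speed $\mu$ and turn rate $\Omega$ start, with any heading, at the position of a target whose speed is at most $\mu$. The car has a nonanticipative strategy that keeps it within $18\mu/\Omega$ of the target.

**Theorem 3 (Price of a Finite Turn Rate).** Let $|\xi_0|<\rho$. The constants below depend on $\mu$, $\rho$ and $\xi_0$.

(i) If $\xi_0\in\mathcal R$, then $W^\Omega(\xi_0)=V(\xi_0)$ for all sufficiently large finite $\Omega$. A Dubins pursuer can then guarantee $T\ge V(\xi_0)$.

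(ii) If $\xi_0\in\mathcal L$, there are $c_1,c_2>0$ such that, for all sufficiently large $\Omega$,
$$\frac{c_1}{\Omega}\le V(\xi_0)-W^\Omega(\xi_0)\le\frac{c_2}{\Omega}.$$
In particular, $W^\Omega(\xi_0)<V(\xi_0)$ for every finite $\Omega$.

*Proof:* By symmetry, assume $x_0\le0$.

*Step 1: the loss is $O(1/\Omega)$.* Let the Dubins pursuer track a simulated agile pursuer that plays as in Theorem 1, with range $\rho-18\mu/\Omega$ and $\varepsilon=1/\Omega$. By Lemma 4 and (6), from any heading it guarantees

$$T\ge V(\xi)-C/\Omega. \tag{18}$$

This holds for large $\Omega$, uniformly over starting states $\xi$ in any compact subset of the open disc. It proves the upper bound in (ii).

*Step 2: there is no loss in $\mathcal R$.* Let $\Gamma$ be the optimal path from $\xi_0\in\mathcal R$. It consists of an arc of $\zeta_{a(\xi_0)}$, followed in row (B) by part of the negative axis. By Lemma 1, $\Gamma$ lies in $\{\xi\in\mathcal S':a<0\}$ and avoids the ray $\{x=0,\ y\ge0\}$.

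The angle $\phi(\xi)$ is a continuous solution of $D:=\mu+\lambda(A)-m=0$. Where $a<0$, the function $D$ is continuously differentiable in $(|x|,y,\phi)$, and $\partial_\phi D>0$ by (21) in the Appendix. The implicit function theorem shows that $\phi$ is locally Lipschitz there. Since $\phi=0$ on the negative axis, $s\phi$ is Lipschitz on a compact neighborhood $\mathcal N$ of $\Gamma$, relative to $\mathcal S$.

While the state is in $\mathcal N$, the pursuer can therefore apply $w^*$ continuously with a bounded turn rate, whatever the evader does. By (12), its surplus
$$E(t)=t+V(\xi(t))-V(\xi_0)$$
satisfies $\dot E=(1-su)\sigma/\lambda\ge0$. Thus $V(\xi(t))>0$ for $t<V(\xi_0)$, and (14) prevents the state from reaching the circle at such times.

Consider all these closed-loop paths in $\mathcal N$ with durations at most $V(\xi_0)$. They form a compact family, by the Arzelà–Ascoli theorem and weak compactness of the inputs.

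Any member with $E\equiv0$ stays on $\Gamma$. Indeed, where $x\ne0$ and $V>0$, we have $\phi>q$, so $\sigma>0$ and $u=s$. The path then follows a curve $\zeta_a$, or its mirror image, with $\dot\phi=-1$. It cannot leave the negative axis, because $\phi$ would have to increase from zero.

By compactness, there is $e>0$ such that no member with $E\le e$ reaches the relative boundary of $\mathcal N$. The states at which members have $E=e$ form a compact set $K$, on which $V\ge e$. Each is reached from within $\mathcal S$ at a positive time, so (14) shows that $K$ lies in the open disc.

The pursuer starts with velocity $w^*(\xi_0)$ and applies $w^*$ until $t=V(\xi_0)$ or $E=e$. In the second case it switches to the strategy of Step 1. By (18) on $K$, this gives $T\ge V(\xi_0)+e-C/\Omega$. In both cases $T\ge V(\xi_0)$ for large $\Omega$, which proves (i).

*Step 3: the evader forces a loss in $\mathcal L$.* We show that the pursuer loses time by staying away from the focal line, and is exposed to a turn reversal if it comes close.

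Write $\xi_0=\zeta_{c(q_1)}(\phi_1)$, with $0<q_1\le\phi_1<\pi$. Define a schedule $(a_t,\phi_t)$ in two phases.

- For $t\le t_a:=\phi_1-q_1$, let $a_t=c(q_1)$ and $\phi_t=\phi_1-t$.
- Afterwards, let $a_t=c(\phi_t)$ and $F(\phi_t)=F(q_1)-(t-t_a)$, until $\phi_t=q_1/4$.

Let $t_b$ be the time at which $\phi_t=q_1/2$. Throughout the schedule, $|\dot\phi_t|\le1$ and $1-\mu\le\lambda(a_t)\le1$. The schedule ends before time $V(\xi_0)-T_0$, so an escape during it already gives the required bound for large $\Omega$.

For $j\in\{-1,1\}$, put $L_t^j(x,y)=L_{a_t,\phi_t}(jx,y)$. Lemma 3 gives $V\le L_t^j$, and $L_0^1(\xi_0)=V(\xi_0)$. Along any solution of (1) with $u=j$,

$$\frac{\mathrm d}{\mathrm dt}L_t^j(\xi(t))=-1-\frac{\mu-w^\top n(j\phi_t)}{\lambda(a_t)}+j\gamma_tx. \tag{19}$$

Here $\gamma_t=0$ in the first phase, and
$$\gamma_t=\frac{2\mu\cos\phi_t-1}{\mu\cos^3\phi_t\,(1-\mu\cos\phi_t)}>0\qquad\text{for }t>t_a.$$

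To check (19), take $j=1$. In the first phase, use $\frac{\mathrm d}{\mathrm dt}(\xi^\top n(\phi_t))=w^\top n(\phi_t)-\cos\phi_t$. In the second, differentiate
$$L_t^1=T_0+F(\phi_t)+\frac{y-\mu\sin\phi_t+x\tan\phi_t}{1-\mu\cos\phi_t},\qquad\text{using}\quad\dot\phi_t=-\frac{1-\mu\cos\phi_t}{\mu\cos\phi_t}.$$

Now set
$$\beta=\min_t\mu(1-|\cos\phi_t|)>0,\qquad h=\frac{\beta}{2\mu(\Omega+2)},\qquad d=\frac{(1-\mu)\beta h}{8}.$$
The evader uses $u=1$ until $x\ge-d$ or $t=t_b$. If $x<-d$ throughout $[0,t_b]$, then (19) gives
$$t_b+V(\xi(t_b))\le V(\xi_0)-d\int_{t_a}^{t_b}\gamma_t\,\mathrm dt.$$

Otherwise, there is a first time $t_1\le t_b$ with $-d\le x\le0$. By (19), for both signs $j$,
$$t_1+L_{t_1}^j(\xi(t_1))\le V(\xi_0)+\frac{2d}{1-\mu}.$$
Since $w^\top n(\phi)+w^\top n(-\phi)\le2\mu|\cos\phi|$, one sign satisfies $\mu-w^\top n(j\phi_t)\ge\beta$ at time $t_1$. The evader holds $u=j$ for time $h$.

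The quantity $w^\top n(j\phi_t)$ is $\mu(\Omega+2)$-Lipschitz, so $\mu-w^\top n(j\phi_t)\ge\beta/2$ on this interval. Also $|x|=O(h)$ there. Integrating (19) gives
$$t_1+h+V(\xi(t_1+h))\le V(\xi_0)-\frac{\beta h}{4}+O(h^2).$$

In either case the evader has gained at least a fixed positive multiple of $1/\Omega$. It finishes with the strategy of Theorem 1, with an arbitrarily small error. This proves the lower bound in (ii). The last assertion follows because $W^\Omega$ is nondecreasing in $\Omega$. ∎

## 5 Conclusion

The value of the prying pedestrian game is given by (4). For speed ratios above $1/2$ it contains a focal line, and the escape times of [1] can be improved by a factor with supremum two. The same ratio decides whether instantaneous turning matters. Almost everywhere outside the lens, a finite turn rate or a small delay leaves the value unchanged. Inside the lens, both cause a loss.

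We have not determined the leading constant in Theorem 3(ii), the least sufficient turn rate in Theorem 3(i), or whether a finite turn rate suffices on the null set $\mathcal S\setminus(\mathcal R\cup\mathcal L)$.

## Appendix: Auxiliary Results

*Proof of Lemma 2:* Fix $\xi$ and put $D(\phi)=\mu+\lambda(A(\xi,\phi))-m(\xi,\phi)$. Since $\partial_\phi A=\mu-m$, the function minimized in (4) has derivative $D/\lambda$.

We first note that
$$\phi\ge\phi_0(\xi)\iff\phi\ge q(A(\xi,\phi)).$$
If $A\le0$, both sides hold by (3) and (5). If $A>0$, both hold for $\phi\ge\bar q$, and for $\phi<\bar q$ both are equivalent to $A\le c(\phi)$. By (7), the pairs in the lemma therefore correspond exactly to the zeros of $D$ in $[\phi_0,\pi]$ at which $A\le\bar a$.

We have $D(\pi)>0$. The definition of $\phi_0$ gives $\mu+\lambda(A(\xi,\phi_0))=\cos\phi_0+\mu\sin^2\phi_0$, so

$$D(\phi_0)=-(y-\mu\sin\phi_0)\sin\phi_0-|x|\cos\phi_0\le0. \tag{20}$$

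Consider a zero $\phi\in[\phi_0,\pi]$, and put $a=A(\xi,\phi)$. If $a\ge\bar a$, then
$$0\ge x=X_{\bar a}(\phi)+(a-\bar a)\sin\phi.$$
Lemma 1(i) forces $\phi=\bar q$, and (3) then gives $\phi=\phi_0$. If $a>\bar a$, it also follows that $\bar q=0$. In that case $D'(0)=-a<0$, so this zero is not a minimizer.

If $a<\bar a$, then $\partial_\phi m=A-\mu\phi$ and (2) give

$$D'(\phi)=\mu\phi-a-\lambda\lambda'=\mu(\phi-q)+\begin{cases}\rho&\text{in (A)},\\-a&\text{in (B)},\\0&\text{in (F)}.\end{cases} \tag{21}$$

In row (F), $\phi=q$ implies $\phi=\phi_0$ by (3). Hence $D'>0$ at every zero in $(\phi_0,\pi]$, and there is at most one such zero. If it exists, it is the unique minimizer. If it does not, then $D>0$ on $(\phi_0,\pi]$, so $\phi_0$ is the unique minimizer, and $D(\phi_0)=0$ by (20). In both cases the minimizer is less than $\pi$ and gives a pair with $a\le\bar a$.

It remains to exclude two pairs, one at $\phi_0$ and one at some $\phi>\phi_0$. By (20), the first pair requires $x=0$ and $y\le\mu\sin\phi_0$. (The remaining case $\phi_0=\bar q=0<y$ has $A>\bar a$.) The second pair has $\phi>q$, because otherwise it would lie in row (A) with $x=-\rho\sin\phi<0$. Lemma 1(ii) then gives $y>\mu\sin\phi_0$, a contradiction. ∎

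*Proof of Lemma 4:* Let $b=\mu/\Omega$. The car goes straight until the distance reaches $5b$. It then turns toward the target at full rate and, once aligned, keeps pointing at it. Whenever the distance falls to $4b$, it goes straight again and the rule restarts.

At distances of at least $4b$, the line of sight rotates at rate at most $2\mu/(4b)=\Omega/2$. Alignment therefore takes at most $2\pi/\Omega$ and can be maintained. The distance grows by at most $4\pi b$ before alignment and does not grow while the car is aligned. It never exceeds $(5+4\pi)b<18b$. ∎
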